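\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Weak$^*$ lower semicontinuous Lipschitz functions]{Fr\'echet differentiability of weak$^*$ lower semicontinuous Lipschitz functions and applications to optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a Banach space $X$ has the Radon--Nikod\'ym property if and only if every weak$^*$ lower semicontinuous Lipschitz function on $X^*$ is Fr\'echet differentiable on a dense set. The derivatives then belong to $X$. This removes convexity from a theorem of Collier and carries Preiss's differentiability theorem to non-Asplund spaces such as $\ell^\infty$ and $B(H)$. The result follows from a general principle which transfers Fr\'echet differentiability from convex functions to Lipschitz functions, and which also contains Preiss's theorem. As an application, we consider non-convex, non-smooth problems with arbitrarily many constraints, under the usual assumptions for the existence of solutions. For a dense set of feasible right-hand sides, they have summable Lagrange multipliers, with no multiplier at infinity and no constraint qualification.
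\end{abstract}

\maketitle

{\bf Keywords:} Fr\'echet differentiability; Radon--Nikod\'ym property; Lagrange multipliers; Alternative theorem; Dini derivative; Infinitely many constraints.

{\bf 2020 Mathematics Subject Classification:} Primary 46G05, 46B22; Secondary 49J52, 90C34, 90C48.

\tableofcontents

\section{Introduction}\label{S1}

When the alternative theorem of Fan, Glicksberg and Hoffman \cite{FGH} or the Lagrange multiplier rule is extended to infinitely many functions, a multiplier appears which is attached to none of them. Following the work on finitely many constraints in \cite{Bl,BL1}, Bachir and Lyu \cite{BL2} studied the minimisation of $f_0$ subject to $f_n\le 0$, $n\ge1$. At a solution $\hat x$ they obtained non-negative multipliers of sum $1$ such that
\begin{equation}\label{BLrule}
\alpha_\infty D^+f_\infty(\hat x)(u)+\sum_{n\ge0}\alpha_nD^+f_n(\hat x)(u)\ge0\quad\text{for all }u.
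\end{equation}
Their assumption, called $(H)$, is that the upper Dini derivatives $D^+f_n(\hat x)$ are sublinear and that $f_n\to f_\infty$ in Lipschitz norm near $\hat x$. A term at infinity also occurs in the convex duality theory of Hantoute, Kruger and L\'opez \cite{HKL}. Mordukhovich and Nghia \cite{MN} avoid it by assuming uniform differentiability and two qualification conditions.

For finitely many inequality constraints, it is known since Clarke \cite{Cl} that qualification conditions are unnecessary for most right-hand sides. The reason is that a derivative of the optimal value function provides multipliers. For a sequence of constraints, the value function is defined on $\ell^\infty$, where even the seminorm $p(x)=\limsup_n|x_n|$ used in the examples of \cite{BL2} is nowhere Gateaux differentiable. However, the usual assumptions for the existence of solutions make the value function weak$^*$ lower semicontinuous, and $p$ is not. Moreover, a Fr\'echet derivative of a weak$^*$ lower semicontinuous function lies in $\ell^1$, so it has no component at infinity. This leads to the following question: \emph{must a weak$^*$ lower semicontinuous Lipschitz function on $\ell^\infty$ have a point of Fr\'echet differentiability?}

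Two classical theorems are close to this question. Collier \cite{Co} proved that $X$ has the Radon--Nikod\'ym property (RNP) if and only if every weak$^*$ lower semicontinuous \emph{convex} function on $X^*$ is generically Fr\'echet differentiable on its domain of continuity (see also Bachir and Daniilidis \cite{BD}). Preiss \cite{Pr} proved that every Lipschitz function on an \emph{Asplund} space is densely Fr\'echet differentiable. The proofs of the latter theorem and of its refinements in \cite{Pr,LP,LPT1,LPT2,DM} use a smooth norm or a large supply of Gateaux derivatives. Neither is available in advance on $\ell^\infty$.

\vskip3mm
The purpose of this article is to answer the question in every dual space. We prove in Theorem \ref{RNP} that
\begin{quote}
\emph{$X$ has the RNP if and only if every weak$^*$ lower semicontinuous Lipschitz function on $X^*$ is Fr\'echet differentiable on a dense set, with derivatives in $X$.}
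\end{quote}
This applies to $\ell^\infty(\Gamma)$ for every set $\Gamma$ and to the space $B(H)$ of operators on a Hilbert space. To our knowledge it is new already for $\ell^\infty$. We deduce it from a transfer principle (Theorem \ref{transfer}): for any vector topology $\tau$ on a Banach space, if the $\tau$-lower semicontinuous convex Lipschitz functions on balls have points of Fr\'echet differentiability, then so do the non-convex ones. For the norm topology this is Preiss's theorem, which we do not use.

The general scheme of the proof comes from Preiss \cite{Pr} and from Lindenstrauss and Preiss \cite{LP}; see also \cite{LPT1}. One almost maximises a directional derivative over smaller and smaller sets, on which the increments along certain lines are controlled. One then tests maximality along a broken line, an idea going back to Fitzpatrick \cite{Fi}, with the help of a maximal inequality. The new step is Proposition \ref{key}: the supremum of the directional derivatives over each of these sets is locally a convex function of the direction, and it inherits the semicontinuity of the original function. These convex functions take the place of the smooth norm.

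\vskip3mm
We then obtain the dense Fr\'echet subdifferentiability of weak$^*$ lower semicontinuous functions (Corollary \ref{subdiff}) and the dense Fr\'echet differentiability of the monotone ones (Corollary \ref{monotone}). We apply these results to the problem
\begin{equation*}
(\mathcal P_b)\quad
\left\{
\begin{array}{l}
\min f_0(x)\\
x\in C\\
f_i(x)\le b_i\quad(i\in I)\\
f_i(x)=b_i\quad(i\in J),
\end{array}
\right.
\end{equation*}
where $I$ and $J$ are arbitrary sets and $b$ is bounded. For a dense set of feasible $b$, Theorem \ref{KKT} gives a rule of the form \eqref{BLrule} with $\alpha_0>0$ and $\alpha_\infty=0$. It needs no sublinearity, no convergence of the constraints and no qualification condition. The price is a compactness assumption and an arbitrarily small change of $b$, and neither can be omitted. We also derive a necessary condition for the unperturbed problem (Corollary \ref{unperturbed}) and a non-convex alternative theorem (Corollary \ref{alternative}).

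\vskip3mm
The plan is the following. Section \ref{S2} contains the one-dimensional estimates and the construction of the auxiliary convex functions. The main theorems and their corollaries are proved in Section \ref{S3}. Section \ref{S4} gives three examples which mark the limits of the results.

\section{Some intermediate results}\label{S2}

All spaces are real. We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, and ``lsc'' for lower semicontinuous. Topological terms refer to the norm unless another topology is named. We denote the Fr\'echet derivative by $d_Ff(x)$, and we set
\[
D^+f(x)(u):=\limsup_{t\to0^+}\frac{f(x+tu)-f(x)}t,\qquad
f'(x;u):=\lim_{t\to0}\frac{f(x+tu)-f(x)}t,
\]
the second when the two-sided limit exists.

Throughout this section, $Y$ is a Banach space, $\tau$ is a vector topology on $Y$, and $G\subset Y$ is a nonempty open set. We fix a $1$-Lipschitz function $f:Y\to\R$ whose restriction to $G$ is $\tau$-lsc. For $A\subset Y$ and $u\in Y$, put
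\[
q_A(u):=\sup\{f'(x;u):x\in A\text{ and }f'(x;u)\text{ exists}\}\in[-\infty,\|u\|].
\]
If $t>0$ and $[x,x+tu]\subset G$, then $f(x+tu)-f(x)=\int_0^tf'(x+su;u)\,ds\le tq_G(u)$. Hence
\begin{equation}\label{q0}
q_G(u)=\sup_{x\in G}D^+f(x)(u).
\end{equation}
In particular, $q_G$ is finite and $1$-Lipschitz on $Y$.

\vskip3mm
\paragraph{\bf Chains}
Let $k\ge0$. For $1\le j\le k$, consider $x_j,e_j\in Y$, $a_j\in\R$ and $\eps_j,r_j,\rho_j>0$. Set $A_0:=G$, $q_0:=q_G$, $B_0:=Y$, $W_0:=Y\times\R$ and, for $1\le j\le k$,
\begin{gather*}
\sigma_j:=2^{j+8}\eps_j,\qquad B_j:=B(e_j,\eps_j/2),\qquad W_j:=B(e_j,\eps_j)\times(a_j-\eps_j,a_j+\eps_j),\\
Q_j(y,\theta):=\frac{f(y+\theta e_j)-f(y)}\theta-a_j,\qquad
\omega_j(y):=\sup_{0<|\theta|\le r_j}|Q_j(y,\theta)|,\\
A_j:=\{y\in A_{j-1}:\|y-x_j\|<\rho_j,\ \omega_j(y)<\sigma_j\},\qquad q_j:=q_{A_j}.
\end{gather*}
We call these data a \emph{chain of length $k$} if, for $1\le j\le k$,

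$(C1)$ $W_j\subset W_{j-1}$,

$(C2)$ $q_{j-1}(u)\le a_j+\|u-e_j\|$ for all $u\in B(e_j,\eps_j)$,

$(C3)$ $q_j(e_j)>a_j-\eps_j/4$.

\noindent By $(C1)$, the numbers $\eps_j$ are non-increasing. Since $f$ is $1$-Lipschitz, we have
\begin{gather}
|Q_j(y,\theta)-Q_j(x,\theta)|\le 2\|y-x\|/|\theta|,\label{move}\\
\Big|Q_j(y,\theta)-\Big(\frac{f(y+\theta e)-f(y)}\theta-a\Big)\Big|\le2\eps_j\quad\text{for all }(e,a)\in W_j.\label{turn}
\end{gather}

\vskip3mm
\paragraph{\bf Admissible pairs}
Fix a chain of length $k\ge1$. Let $\gamma:\R\to Y$ be continuous and piecewise affine, with finitely many pieces, and let $m:\R\to\R$ be constant inside each piece. We call $(\gamma,m)$ \emph{admissible} if, except at the break points,
\[
(\gamma'(s),m(s))\in W_k\quad\text{and}\quad m(s)\ge q_k(\gamma'(s)).
\]
To such a pair we associate the function
\[
\psi:=(f\circ\gamma)'-m.
\]
It is defined almost everywhere and satisfies $|\psi|\le\Lambda:=\|e_k\|+|a_k|+2\eps_k$. It can be positive only where $\gamma$ is outside $A_k$. The first lemma shows that these points contribute little.

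\begin{lemma}\label{maximal}
Let $x\in A_k$ and $(e,a)\in W_k$ satisfy $f'(x;e)=a$. Then there is $T_0>0$ such that, for every $T\in(0,T_0]$ and every admissible pair with $\|\gamma(0)-x\|\le\eps_kT$,
\[
\int_{-T}^T\psi^+\,ds\le\frac1{16}\int_{-2T}^{2T}|\psi|\,ds.
\]
\end{lemma}

\begin{proof}
Choose $r>0$ such that
\begin{equation}\label{line}
|f(x+se)-f(x)-as|\le\eps_k|s|\quad\text{for }|s|\le2r.
\end{equation}
Since $x\in A_k$, we can choose $T_0\in(0,r]$ so that every $y$ with $\|y-x\|\le(\|e\|+3\eps_k)T_0$ satisfies
\begin{equation}\label{room}
y\in G,\qquad\|y-x_j\|<\rho_j,\qquad\omega_j(x)+2\|y-x\|/r<\sigma_j\qquad(1\le j\le k).
\end{equation}
Let $T$ and $(\gamma,m)$ be as in the statement. Let $M$ be the uncentred Hardy--Littlewood maximal function of $\psi\mathbf 1_{[-2T,2T]}$. The classical weak type inequality on the line says that
\begin{equation}\label{HL}
|\{M>\lambda\}|\le\frac2\lambda\int_{-2T}^{2T}|\psi|\,ds\qquad(\lambda>0).
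\end{equation}
Let $|s|\le T$ and $y:=\gamma(s)$. Since $\|\gamma'-e\|\le2\eps_k$, we have
\begin{equation}\label{near}
\|y-x-se\|\le3\eps_kT,
\end{equation}
so $y$ satisfies \eqref{room}.

\vskip2mm
\noindent{\bf Claim.} If $1\le j\le k$ and $M(s)\le\sigma_j/4$, then $\omega_j(y)<\sigma_j$.

\begin{proof}[Proof of the claim]
Let $0<|\theta|\le r_j$. We distinguish three cases.

If $|\theta|\ge r$, then \eqref{move} gives $|Q_j(y,\theta)|\le\omega_j(x)+2\|y-x\|/r$. This bound does not depend on $\theta$, and it is less than $\sigma_j$ by \eqref{room}.

If $T\le|\theta|\le r$, then \eqref{near} and \eqref{line} give
\[
|f(y+\theta e)-f(y)-a\theta|\le6\eps_kT+\eps_k(|s+\theta|+|s|)\le9\eps_k|\theta|.
\]
By \eqref{turn}, $|Q_j(y,\theta)|\le11\eps_j\le\sigma_j/2$.

If $|\theta|\le T$, we use that $(\gamma',m)$ takes its values in $W_j$. This gives $|m-a_j|\le\eps_j$ and $\|\gamma(s+\theta)-y-\theta e_j\|\le\eps_j|\theta|$. Since $f(\gamma(s+\theta))-f(y)=\int_s^{s+\theta}(\psi+m)$, we obtain $|Q_j(y,\theta)|\le2\eps_j+M(s)\le\sigma_j/2$.
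\end{proof}

Suppose now that $s\in[-T,T]$ is not a break point and that $\psi(s)$ exists and is positive. Then
\[
f'(y;\gamma'(s))=(f\circ\gamma)'(s)>m(s)\ge q_k(\gamma'(s)),
\]
so $y\notin A_k$. Since $y\in A_0$, there is $j\in\{1,\dots,k\}$ with $y\in A_{j-1}\setminus A_j$. By \eqref{room} and the claim, $M(s)>\sigma_j/4$. By $(C2)$,
\[
\psi(s)\le q_{j-1}(\gamma'(s))-m(s)\le2\eps_j.
\]
Thus $\psi^+\le\sum_{j=1}^k2\eps_j\mathbf 1_{\{M>\sigma_j/4\}}$ almost everywhere on $[-T,T]$. The lemma follows from \eqref{HL}, because $\sum_{j=1}^k16\eps_j/\sigma_j\le1/16$.
\end{proof}

The two integrals in Lemma \ref{maximal} are taken over different intervals. We remove this defect by averaging over the scales. Let $\nu_T$ be the uniform probability measure on $[-T,T]$, and put
\[
\mu_t:=\sum_{n\ge0}2^{-n-1}\nu_{2^nt}\qquad(t>0).
\]
This is a symmetric probability measure, and its density on $[-t,t]$ is the constant $1/(3t)$. For an admissible pair,
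\begin{equation}\label{chords}
\int(f\circ\gamma)'\,d\mu_t=\sum_{n\ge0}2^{-n-1}\,\frac{f(\gamma(2^nt))-f(\gamma(-2^nt))}{2^{n+1}t}.
\end{equation}

\begin{lemma}\label{average}
Let $x,e,a$ be as in Lemma \ref{maximal}. There is a constant $c$ such that, for every $t>0$ and every admissible pair with $\|\gamma(0)-x\|\le\eps_kt$,
\[
\int|\psi|\,d\mu_t\le2\int m\,d\mu_t-2\int(f\circ\gamma)'\,d\mu_t+ct.
\]
\end{lemma}

\begin{proof}
If $2^nt\le T_0$, Lemma \ref{maximal} gives $\int\psi^+d\nu_{2^nt}\le\frac18\int|\psi|\,d\nu_{2^{n+1}t}$. The sum of the weights $2^{-n-1}$ of the other indices is at most $t/T_0$. Therefore
\[
\int\psi^+\,d\mu_t\le\frac14\int|\psi|\,d\mu_t+\frac{\Lambda t}{T_0}.
\]
Since $|\psi|=2\psi^+-\psi$, we get $\int|\psi|\,d\mu_t\le-2\int\psi\,d\mu_t+4\Lambda t/T_0$.
\end{proof}

The next proposition is the central step. Notice that $f$ is not known to be Gateaux differentiable anywhere, so $q_k$ is not given as a supremum of linear functionals.

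\begin{proposition}\label{key}
Consider a chain of length $k\ge1$.

$(a)$ We have $(u,q_k(u))\in W_k$ for all $u\in B_k$. The restriction of $q_k$ to $B_k$ is $1$-Lipschitz, convex and $\tau$-lsc.

$(b)$ Let $x\in A_k$, $e\in B_k$ and $a=f'(x;e)$, with $(e,a)\in W_k$. Put
\[
\Delta(h):=q_k(e+h)+q_k(e-h)+q_k(e)-3a.
\]
Then, as $t\to0^+$, uniformly over all $h$ such that $e\pm h\in B_k$,
\begin{equation}\label{main}
\Big|\frac{f(x+th)-f(x)}t-\big(q_k(e+h)-a\big)\Big|\le2\Delta(h)+o(1).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a lower bound for $q_k$.} Let $e$ satisfy $(e,q_k(e))\in W_k$. There are points $x\in A_k$ for which $a:=f'(x;e)$ exists, satisfies $(e,a)\in W_k$, and is as close to $q_k(e)$ as we wish. For such a point, set
\[
S_t(u):=\sum_{n\ge0}2^{-n-1}\,\frac{f(x+2^ntu)-f(x)}{2^nt}.
\]
Each $S_t$ is $1$-Lipschitz. By dominated convergence, $S_t(\pm e)\to\pm a$ as $t\to0^+$.

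Let $(u,b)\in W_k$ with $b\ge q_k(u)$. Take $\gamma(s)=x+se$ and $m(s)=q_k(e)$ for $s<0$, and take $\gamma(s)=x+su$ and $m(s)=b$ for $s\ge0$. This pair is admissible. The left-hand side in Lemma \ref{average} is non-negative, so \eqref{chords} gives
\begin{equation}\label{lower}
b\ge S_t(u)-S_t(-e)-q_k(e)-ct,
\end{equation}
where $c$ does not depend on $u$, $b$ or $t$. We use $S_t(u)\ge S_t(e)-\|u-e\|$, let $t\to0^+$, and then let $a\to q_k(e)$. This yields
\begin{equation}\label{lip}
b\ge q_k(e)-\|u-e\|.
\end{equation}

\emph{Step 2: the Lipschitz property.} By $(C2)$, $q_k\le q_{k-1}<a_k+\eps_k$ on $B_k$. Together with $(C3)$, this shows that Step 1 applies to $e=e_k$. Suppose that some $u\in B_k$ satisfies $q_k(u)\le b:=a_k-3\eps_k/4$. Then \eqref{lip} and $(C3)$ give $b>a_k-3\eps_k/4$, which is absurd. Hence $(u,q_k(u))\in W_k$ for all $u\in B_k$. Step 1 now applies to all $e,u\in B_k$ with $b=q_k(u)$, and \eqref{lip} shows that $q_k$ is $1$-Lipschitz on $B_k$.

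\emph{Step 3: semicontinuity.} Let $e\in B_k$ and let $x,a$ be as in Step 1. Choose $\delta>0$ such that $x+su\in G$ for $0<s\le\delta$ and $u\in B_k$. The finitely many terms of $S_t$ with $2^nt\le\delta$ are $\tau$-lsc functions of $u\in B_k$. The sum of the other terms is at most $\Lambda t/\delta$ in absolute value on $B_k$. So \eqref{lower}, with $b=q_k(u)$, gives
\[
\liminf_{u\xrightarrow{\tau}e,\ u\in B_k}q_k(u)\ge S_t(e)-S_t(-e)-q_k(e)-(c+2\Lambda/\delta)t.
\]
As $t\to0^+$, the right-hand side tends to $2a-q_k(e)$. Letting $a\to q_k(e)$, we see that the restriction of $q_k$ to $B_k$ is $\tau$-lsc at $e$.

\emph{Step 4: proof of $(b)$.} Take
\[
\gamma(s)=x+se+(t-|s|)^+h,\qquad m(s)=q_k(\gamma'(s)).
\]
This pair is admissible by Step 2, and $\|\gamma(0)-x\|=t\|h\|\le\eps_kt$. The derivative $\gamma'$ equals $e+h$ on $(-t,0)$, $e-h$ on $(0,t)$ and $e$ outside $[-t,t]$. Each of these three sets has $\mu_t$-measure $1/3$, so $\int m\,d\mu_t=a+\Delta(h)/3$. By \eqref{chords},
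\[
\int(f\circ\gamma)'\,d\mu_t=\tfrac12\big(S_t(e)-S_t(-e)\big),
\]
which does not depend on $h$ and tends to $a$. By Lemma \ref{average}, uniformly in $h$,
\[
\frac1{3t}\Big|\int_{-t}^0\psi\,ds\Big|\le\int|\psi|\,d\mu_t\le\frac23\Delta(h)+o(1).
\]
Now $\int_{-t}^0\psi\,ds=f(x+th)-f(x-te)-tq_k(e+h)$ and $f(x-te)=f(x)-at+o(t)$. This gives \eqref{main}.

\emph{Step 5: convexity.} Let $e\pm h\in B_k$ and let $x,a$ be as in Step 1. From \eqref{main} we get $\Delta(h)\ge0$. Letting $a\to q_k(e)$, we obtain $q_k(e+h)+q_k(e-h)\ge2q_k(e)$. Being continuous, $q_k$ is convex on $B_k$.
\end{proof}

We finally show that a chain can be extended through any direction in $B_k$.

\begin{proposition}\label{extend}
Consider a chain of length $k\ge0$, and let $e\in B_k$ and $\delta>0$. The chain extends to a chain of length $k+1$ such that $e_{k+1}=e$, $a_{k+1}=q_k(e)$, $\sigma_{k+1}\le\delta$, $\rho_{k+1}\le\delta$, and
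\[
\overline{W_{k+1}}\subset W_k,\qquad\emptyset\ne\overline{A_{k+1}}\subset A_k.
\]
\end{proposition}

\begin{proof}
By Proposition \ref{key}, or by \eqref{q0} if $k=0$, we have $(e,q_k(e))\in W_k$ and $q_k$ is $1$-Lipschitz on $B_k$. Put $e_{k+1}:=e$ and $a_{k+1}:=q_k(e)$. Take $\eps_{k+1}$ so small that
\[
B(e,\eps_{k+1})\subset B_k,\qquad\overline{W_{k+1}}\subset W_k,\qquad\sigma_{k+1}\le\min\{\delta,\eps_1,\dots,\eps_k\}.
\]
Then $(C1)$ and $(C2)$ hold for $j=k+1$. Choose $x_{k+1}\in A_k$ with
\[
a_{k+1}-\eps_{k+1}/4<f'(x_{k+1};e)\le a_{k+1},
\]
and then $r_{k+1}>0$ with $\omega_{k+1}(x_{k+1})<\sigma_{k+1}$. Finally, take $\rho_{k+1}\in(0,\delta]$ so small that $\overline B(x_{k+1},\rho_{k+1})\subset G$ and, for $1\le j\le k$,
\[
\overline B(x_{k+1},\rho_{k+1})\subset B(x_j,\rho_j),\qquad\omega_j(x_{k+1})+2\rho_{k+1}/r_{k+1}<\sigma_j.
\]
We have $x_{k+1}\in A_{k+1}$, which gives $(C3)$.

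Let $y\in\overline{A_{k+1}}$. Then $\|y-x_{k+1}\|\le\rho_{k+1}$, and $\omega_{k+1}(y)\le\sigma_{k+1}$ because $\omega_{k+1}$ is lsc. Let $1\le j\le k$. If $0<|\theta|\le r_{k+1}$, then \eqref{turn} gives $|Q_j(y,\theta)|\le\sigma_{k+1}+2\eps_j\le3\eps_j$. If $r_{k+1}\le|\theta|\le r_j$, then \eqref{move} gives $|Q_j(y,\theta)|\le\omega_j(x_{k+1})+2\rho_{k+1}/r_{k+1}$. Hence $\omega_j(y)<\sigma_j$ for all $j\le k$, and $y\in A_k$.
\end{proof}

\section{The main results}\label{S3}

We first prove the transfer principle. We then specialise it to dual spaces and turn to optimisation.

\subsection{From convex functions to Lipschitz functions}

\begin{theorem}\label{transfer}
Let $Y$ be a Banach space and let $\tau$ be a vector topology on $Y$. The following assertions are equivalent.

$(a)$ Every convex, Lipschitz and $\tau$-lsc function on an open ball of $Y$ has a point of Fr\'echet differentiability.

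$(b)$ Let $f$ be a locally Lipschitz and $\tau$-lsc function on an open set $\Omega\subset Y$. For all $z\in\Omega$, $u\in Y$ and $\eps>0$, there is $x\in\Omega\cap B(z,\eps)$ at which $f$ is Fr\'echet differentiable and
\begin{equation}\label{mv}
d_Ff(x)(u)\ge D^+f(z)(u)-\eps.
\end{equation}
\end{theorem}

\begin{proof}
Only $(a)\Rightarrow(b)$ needs a proof. Let $G\subset\Omega\cap B(z,\eps)$ be an open ball centred at $z$ on which $f$ is Lipschitz. After dividing $f$ and $\eps$ by a constant, we may assume that $f$ is $1$-Lipschitz on $G$. We replace $f$ by a $1$-Lipschitz extension of $f|_G$ to $Y$. We are then in the setting of Section \ref{S2}.

We construct an infinite chain. Proposition \ref{extend} and \eqref{q0} give a chain of length $1$ with
\[
e_1=u,\qquad a_1=q_0(u)\ge D^+f(z)(u),\qquad\eps_1\le\eps/2.
\]
Suppose that a chain of length $k\ge1$ has been constructed. By Proposition \ref{key} and assumption $(a)$, the function $q_k$ has a Fr\'echet derivative $\xi_k\in Y^*$ at some point $e_{k+1}\in B_k$. Choose $\kappa_k\in(0,1]$ such that $B(e_{k+1},2\kappa_k)\subset B_k$ and
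\begin{equation}\label{smooth}
|q_k(e_{k+1}+h)-q_k(e_{k+1})-\xi_k(h)|\le\kappa_k/k\quad\text{for }\|h\|\le\kappa_k.
\end{equation}
Extend the chain through $e_{k+1}$ by Proposition \ref{extend}, with $\delta=\kappa_k/k$.

The diameters of $A_k$ and $W_k$ tend to $0$. By completeness, there are $x\in\bigcap_kA_k$ and $(e,a)\in\bigcap_kW_k$. By \eqref{turn},
\[
\Big|\frac{f(x+\theta e)-f(x)}\theta-a\Big|\le\sigma_k+2\eps_k\quad\text{for }0<|\theta|\le r_k.
\]
The right-hand side tends to $0$, so $f'(x;e)=a$.

Fix $k\ge1$ and let $\|h\|\le\kappa_k$. Both $\|e-e_{k+1}\|$ and $|a-q_k(e_{k+1})|$ are less than $\eps_{k+1}\le\kappa_k/k$. Hence $e\pm h\in B_k$. Since $q_k$ is $1$-Lipschitz on $B_k$, \eqref{smooth} gives
\[
|q_k(e+h)-a-\xi_k(h)|\le3\kappa_k/k.
\]
Using this for $h$, $-h$ and $0$, we get $\Delta(h)\le9\kappa_k/k$. By \eqref{main},
\[
\Big|\frac{f(x+th)-f(x)}t-\xi_k(h)\Big|\le\frac{21\kappa_k}k+o(1)\quad\text{as }t\to0^+,
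\]
uniformly for $\|h\|=\kappa_k$. In other words,
\[
\limsup_{y\to0}\frac{|f(x+y)-f(x)-\xi_k(y)|}{\|y\|}\le\frac{21}k\quad\text{for every }k\ge1.
\]
It follows that $\|\xi_k-\xi_l\|\le21/k+21/l$ and that $\xi:=\lim_k\xi_k$ is the Fr\'echet derivative of $f$ at $x$. Finally, $\|\xi\|\le1$ and $\xi(e)=a$, so $\xi(u)\ge a-\eps_1\ge a_1-2\eps_1$. This proves \eqref{mv}.
\end{proof}

\begin{remark}
If $[y,y+u]\subset\Omega$, some point $z$ of this segment satisfies $D^+f(z)(u)\ge f(y+u)-f(y)$. So \eqref{mv} contains the mean value inequality for Fr\'echet derivatives. When $\tau$ is the norm topology, $(a)$ holds in every Asplund space, and we recover Preiss's theorem \cite{Pr} without renorming or separable reduction.
\end{remark}

\subsection{A characterisation of the Radon--Nikod\'ym property}

We use two known results. First, $X$ has the RNP if and only if every nonempty bounded subset of $X$ has slices of arbitrarily small diameter (see \cite[Chapter 5]{Ph}). Second, by Collier's theorem \cite{Co}, if $X$ has the RNP, then every continuous, convex and weak$^*$ lsc function $X^*\to\R$ is Fr\'echet differentiable on a dense set.

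We also use a standard regularisation. Let $B\subset X^*$ be a closed ball, let $\varphi:B\to(-\infty,+\infty]$ be weak$^*$ lsc and not identically $+\infty$, and let $L>0$. Put
\begin{equation}\label{infconv}
\varphi_L(y):=\min_{z\in B}\big(\varphi(z)+L\|y-z\|\big),\qquad y\in X^*.
\end{equation}
The expression in brackets is jointly weak$^*$ lsc and $B$ is weak$^*$ compact. So the minimum is attained and $\varphi_L$ is weak$^*$ lsc. The function $\varphi_L$ is $L$-Lipschitz. It is convex if $\varphi$ is convex, and it extends $\varphi$ if $\varphi$ is $L$-Lipschitz.

\begin{theorem}\label{RNP}
For a Banach space $X$, the following assertions are equivalent.

$(a)$ $X$ has the Radon--Nikod\'ym property.

$(b)$ Let $\Omega\subset X^*$ be open, and let $f:\Omega\to\R$ be locally Lipschitz and weak$^*$ lsc on bounded sets. Then $f$ is Fr\'echet differentiable on a dense subset of $\Omega$, and all its Fr\'echet derivatives belong to $X$. Moreover, for all $z\in\Omega$, $u\in X^*$ and $\eps>0$, the inequality \eqref{mv} holds at some point $x\in B(z,\eps)$ of Fr\'echet differentiability.

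$(c)$ Every weak$^*$ lsc Lipschitz function on $X^*$ has a point of Fr\'echet differentiability.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. Let $\varphi$ be convex, $L$-Lipschitz and weak$^*$ lsc on an open ball, and let $B$ be a closed ball inside it. By Collier's theorem, the function $\varphi_L$ in \eqref{infconv} is Fr\'echet differentiable at an interior point of $B$, and so is $\varphi$. Thus assertion $(a)$ of Theorem \ref{transfer} holds for the weak$^*$ topology, and we may apply that theorem to the restrictions of $f$ to balls.

It remains to show that $d_Ff(x)\in X$. On the closed unit ball, $d_Ff(x)$ is the uniform limit, as $t\to0^+$, of the weak$^*$ lsc functions $h\mapsto(f(x+th)-f(x))/t$. So it is weak$^*$ lsc there. Being odd, it is weak$^*$ continuous there. By the Banach--Dieudonn\'e theorem, it belongs to $X$.

$(b)\Rightarrow(c)$ is clear.

$(c)\Rightarrow(a)$. This is the classical argument from the convex case. Let $D\subset X$ be nonempty and bounded. Its support function $s(y):=\sup_{z\in D}\langle y,z\rangle$ is weak$^*$ lsc and Lipschitz, so it is Fr\'echet differentiable at some $y\in X^*$. If $z$ and $z'$ belong to the slice $\{w\in D:\langle y,w\rangle>s(y)-\delta\}$, then
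\[
\langle h,z-z'\rangle\le s(y+h)+s(y-h)-2s(y)+2\delta=o(\|h\|)+2\delta.
\]
Hence the diameter of this slice tends to $0$ with $\delta$.
\end{proof}

We now remove the Lipschitz assumption. The first corollary is the weak$^*$ counterpart of the dense subdifferentiability of lsc functions on Asplund spaces, due to Fabian \cite{Fa}.

\begin{corollary}\label{subdiff}
Let $X$ have the RNP and let $v:X^*\to(-\infty,+\infty]$ be weak$^*$ lsc on bounded sets. Let $v(b_0)<+\infty$ and $\eps>0$. Then there are $b\in B(b_0,\eps)$ and $\xi\in X$ such that $|v(b)-v(b_0)|<\eps$ and
\begin{equation}\label{subgrad}
v(b+h)\ge v(b)+\langle h,\xi\rangle-o(\|h\|)\quad\text{as }h\to0.
\end{equation}
\end{corollary}

\begin{proof}
Choose $r\in(0,\eps)$ such that $v>v(b_0)-\eps$ on $B:=\overline B(b_0,r)$. Let $L:=4\eps/r$ and define $v_L$ by \eqref{infconv}. By Theorem \ref{RNP}, $v_L$ has a Fr\'echet derivative $\xi\in X$ at some $y\in B(b_0,r/4)$. Let $b\in B$ attain the minimum which defines $v_L(y)$. Then
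\[
v(b)+L\|y-b\|\le v(b_0)+L\|y-b_0\|<v(b_0)+\eps.
\]
Hence $|v(b)-v(b_0)|<\eps$ and $\|y-b\|<r/2$, so $b$ is interior to $B$. For small $h$ we therefore have $v_L(y+h)\le v(b+h)+L\|y-b\|$. This reads $v(b+h)-v(b)\ge v_L(y+h)-v_L(y)$, and \eqref{subgrad} follows.
\end{proof}

For monotone functions we obtain full differentiability. Such functions were studied on separable spaces in \cite{BBL} and on Asplund spaces in \cite{LPT2}.

\begin{corollary}\label{monotone}
In Corollary \ref{subdiff}, suppose also that there is a convex cone $P\subset X^*$ with nonempty interior such that $v(y+h)\le v(y)$ for all $y\in X^*$ and $h\in P$. Then $b$ and $\xi$ can be chosen so that $v$ is finite near $b$ and Fr\'echet differentiable at $b$, with $d_Fv(b)=\xi$.
\end{corollary}

\begin{proof}
We use the usual description of the epigraph of $v$ by a Lipschitz function in an oblique direction. Choose $w$ with $\overline B(w,1)\subset P$. For $y\in X^*$, the function $t\mapsto v(y+tw)$ is non-increasing and lsc. It is finite for large $t$, since then $y+tw-b_0\in P$. So there is a real number $g(y)$ such that, for all $t\in\R$,
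\begin{equation}\label{oblique}
g(y)\le t\iff v(y+tw)\le t.
\end{equation}
By \eqref{oblique}, $g$ is weak$^*$ lsc on bounded sets. It is $1$-Lipschitz, because $h+\|h\|w\in P$ for all $h\ne0$. It also follows from \eqref{oblique} that $s\mapsto s+g(y+sw)$ is non-decreasing, and that $g(b-v(b)w)=v(b)$ whenever $v(b)$ is finite.

Let $\delta>0$. For $i=1,2$, put $b_i:=b_0+i\delta w$ and $y_i:=b_i-v(b_i)w$. Then $y_2=y_1+Sw$, where $S:=\delta+v(b_1)-v(b_2)>0$. The non-decreasing Lipschitz function $\phi(s):=s+g(y_1+sw)$ satisfies $\phi(S)-\phi(0)=\delta$. So $\phi'(s)>0$ for some $s\in(0,S)$. The point $z:=y_1+sw$ satisfies
\[
D^+g(z)(w)>-1,\qquad z+g(z)w=b_1+(\phi(s)-\phi(0))w\in[b_1,b_2].
\]
By Theorem \ref{RNP}, $g$ has a Fr\'echet derivative $\zeta\in X$ at a point $y$ such that $\beta:=1+\langle w,\zeta\rangle>0$ and such that $b:=y+g(y)w$ is within $\delta$ of $[b_1,b_2]$. Then $b-b_0\in P$, so $v(b)\le v(b_0)$. Since $v$ is lsc, a small enough $\delta$ gives $\|b-b_0\|<\eps$ and $|v(b)-v(b_0)|<\eps$.

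By \eqref{oblique}, the inequality $v(b+h)\le g(y)+\theta$ holds if and only if the quantity
\[
g(y+h-\theta w)-g(y)-\theta=\langle h,\zeta\rangle-\beta\theta+o(\|h\|+|\theta|)
\]
is non-positive. Taking $h=0$, we get $v(b)=g(y)$. Now put $\xi:=\zeta/\beta$, fix $\eta>0$ and take $\theta=\langle h,\xi\rangle\pm\eta\|h\|$. We obtain $|v(b+h)-v(b)-\langle h,\xi\rangle|\le\eta\|h\|$ for all small $h$.
\end{proof}

\subsection{Application to optimisation problems with infinitely many constraints}

Let $C$ be a nonempty subset of a normed space $E$. Let $I$ and $J$ be disjoint sets not containing $0$, and put $\Gamma:=I\cup J$. Let $f_0$ and $f_i$, $i\in\Gamma$, be real functions on $C$. For $b\in\ell^\infty(\Gamma)$, we denote by $v(b)$ the optimal value of the problem $(\mathcal P_b)$ of the introduction, with $v(b)=+\infty$ if it is infeasible.

A vector $u\in E$ is a \emph{direction of $C$ at $\hat x$} if $\hat x+tu\in C$ for all small $t>0$. The family $(f_i)_{i\in\Gamma}$ is \emph{equi-Lipschitz at $\hat x$} if there is $L$ such that $\sup_{i\in\Gamma}|f_i(x)-f_i(\hat x)|\le L\|x-\hat x\|$ for all $x\in C$ near $\hat x$.

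\vskip3mm
\paragraph{\bf The property $(K)$}
We say that the data have the property $(K)$ if $C$ carries a Hausdorff topology $\mathcal T$ such that:

$(K1)$ $f_i$ is $\mathcal T$-lsc for $i\in I\cup\{0\}$ and $\mathcal T$-continuous for $i\in J$;

$(K2)$ for every $r\in\R$, the following set is $\mathcal T$-compact:
\[
C_r:=\{x\in C:f_i(x)\le r\text{ for }i\in I\cup\{0\},\ |f_i(x)|\le r\text{ for }i\in J\}.
\]
For instance, $(K2)$ follows from $(K1)$ when $C$ is a closed ball of a dual space and $\mathcal T$ is the weak$^*$ topology.

\begin{theorem}\label{KKT}
Assume the property $(K)$. Let $b^0\in\ell^\infty(\Gamma)$ be such that $(\mathcal P_{b^0})$ is feasible, and let $\eps>0$. Then there are $b\in\ell^\infty(\Gamma)$ and $\lambda\in\ell^1(\Gamma)$ such that $\|b-b^0\|_\infty<\eps$, $|v(b)-v(b^0)|<\eps$, the problem $(\mathcal P_b)$ has a solution, and every solution $\hat x$ satisfies:

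$(i)$ $\lambda_i\ge0$ and $\lambda_i(f_i(\hat x)-b_i)=0$ for all $i\in I$;

$(ii)$ if $(f_i)_{i\in\Gamma}$ is equi-Lipschitz at $\hat x$, then, as $x\to\hat x$ in $C$,
\begin{equation}\label{lagr}
f_0(x)-f_0(\hat x)+\sum_{i\in\Gamma}\lambda_i\big(f_i(x)-f_i(\hat x)\big)\ge-o(\|x-\hat x\|),
\end{equation}
and, for every direction $u$ of $C$ at $\hat x$,
\begin{equation}\label{dini}
D^+f_0(\hat x)(u)+\sum_{i\in\Gamma}D^+(\lambda_if_i)(\hat x)(u)\ge0.
\end{equation}

$\bullet$ If $J=\emptyset$, we can also require that $v$ be Fr\'echet differentiable at $b$ and that $\lambda=-d_Fv(b)$.

$\bullet\bullet$ If, in $(ii)$, $\hat x$ is interior to $C$ and all the functions have Gateaux derivatives at $\hat x$, then $d_Gf_0(\hat x)+\sum_{i\in\Gamma}\lambda_id_Gf_i(\hat x)=0$.
\end{theorem}

\begin{proof}
The feasible points of $(\mathcal P_b)$ at which $f_0\le r$ form a $\mathcal T$-closed subset of $C_{\max(r,\|b\|_\infty)}$. So $(\mathcal P_b)$ has a solution whenever it is feasible, and $v>-\infty$.

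Let $(b^\alpha)$ be a bounded net which converges weak$^*$ to $b$, with $v(b^\alpha)\le r$. Solutions $x^\alpha$ of $(\mathcal P_{b^\alpha})$ stay in one $\mathcal T$-compact set, so a subnet converges to some $x\in C$. By $(K1)$, $x$ is feasible for $(\mathcal P_b)$ and $f_0(x)\le r$. Thus $v$ is weak$^*$ lsc on bounded sets.

The space $\ell^1(\Gamma)$ has the RNP. Take $b$ and $\xi\in\ell^1(\Gamma)$ from Corollary \ref{subdiff}. If $J=\emptyset$, take them from Corollary \ref{monotone}, applied with the positive cone of $\ell^\infty(\Gamma)$. Put $\lambda:=-\xi$, and let $\hat x$ be a solution of $(\mathcal P_b)$.

Let $i\in I$ and let $\delta_i$ be the corresponding unit vector. The point $\hat x$ is feasible for $b+t\delta_i$ whenever $t\ge f_i(\hat x)-b_i$, and then $v(b+t\delta_i)\le v(b)$. By \eqref{subgrad}, $\lambda_i\ge0$, and $\lambda_i=0$ if $f_i(\hat x)<b_i$. This proves $(i)$.

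For $x\in C$ near $\hat x$, put $h:=(f_i(x)-f_i(\hat x))_{i\in\Gamma}$. Under the assumption of $(ii)$, $\|h\|_\infty\le L\|x-\hat x\|$. The point $x$ is feasible for $b+h$, so
\[
f_0(x)\ge v(b+h)\ge f_0(\hat x)-\sum_{i\in\Gamma}\lambda_ih_i-o(\|h\|_\infty).
\]
This is \eqref{lagr}. Now take $x=\hat x+tu$ and divide by $t$. The term of index $i$ is bounded by $L\|u\||\lambda_i|$, so Fatou's lemma for upper limits gives \eqref{dini}. The last assertion follows by applying \eqref{dini} to $u$ and $-u$.
\end{proof}

For the unperturbed problem we obtain a sequential condition, valid at every local solution.

\begin{corollary}\label{unperturbed}
Let $E$ be a dual Banach space, let $C$ be open, and let $\hat x$ be a local solution of $(\mathcal P_0)$. Suppose that, on a ball around $\hat x$, condition $(K1)$ holds for the weak$^*$ topology and the functions $f_i$, $i\in\Gamma$, have a common Lipschitz constant. Then there are $x^k\to\hat x$ in norm, $b^k\to0$ in $\ell^\infty(\Gamma)$ and $\lambda^k\in\ell^1(\Gamma)$ such that $x^k$ is feasible for $(\mathcal P_{b^k})$, the triple $(x^k,b^k,\lambda^k)$ satisfies $(i)$ of Theorem \ref{KKT}, and
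\[
D^+f_0(x^k)(u)+\sum_{i\in\Gamma}D^+(\lambda_i^kf_i)(x^k)(u)\ge-2\|x^k-\hat x\|\,\|u\|\quad\text{for all }u\in E.
\]
\end{corollary}

\begin{proof}
Replace $C$ by a small closed ball centred at $\hat x$. Let $v$ and $\tilde v$ be the value functions for the objectives $f_0$ and $f_0+\|\cdot-\hat x\|^2$. Both problems have the property $(K)$, and $v(0)=\tilde v(0)=f_0(\hat x)$. Theorem \ref{KKT}, applied to the second problem, gives $b^k\to0$ with $\tilde v(b^k)\to f_0(\hat x)$, together with multipliers $\lambda^k$ and solutions $x^k$. We have $\|x^k-\hat x\|^2\le\tilde v(b^k)-v(b^k)$, and $v$ is lsc, so $x^k\to\hat x$. For large $k$, the point $x^k$ is interior to the ball, and \eqref{dini} gives the result.
\end{proof}

We end this section with an alternative theorem for an arbitrary family of non-convex functions.

\begin{corollary}\label{alternative}
Let $\mathcal T$ be a Hausdorff topology on $C$, and let $(g_i)_{i\in I}$ be a nonempty family of $\mathcal T$-lsc real functions which is equi-Lipschitz at each point of $C$. Suppose that $g:=\sup_ig_i$ is finite and has $\mathcal T$-compact sublevel sets, and put $m:=\min_Cg$. Then at least one of the following assertions holds.

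$A1)$ There is $x\in C$ such that $g_i(x)\le0$ for all $i\in I$.

$A2)$ For every $\eps>0$, there are $\hat x\in C$ and $\alpha\in\ell^1_+(I)$ with $\sum_i\alpha_i=1$ such that
\[
\max\{0,m-\eps\}<\sum_{i\in I}\alpha_ig_i(\hat x)\le g(\hat x)<m+\eps,
\]
and $\sum_i\alpha_iD^+g_i(\hat x)(u)\ge0$ for every direction $u$ of $C$ at $\hat x$.

Exactly one of them holds if the family is invex, that is, if for all $x,\hat x\in C$ there is a direction $u$ of $C$ at $\hat x$ with $D^+g_i(\hat x)(u)\le g_i(x)-g_i(\hat x)$ for all $i\in I$.
\end{corollary}

\begin{proof}
Suppose that $A1)$ fails. Then $m>0$, and we may assume that $\eps<m$. Consider the problem of minimising $t$ over $(x,t)\in C\times\R$ subject to $g_i(x)-t\le b_i$, $i\in I$. It has the property $(K)$, and $v(0)=m$. Theorem \ref{KKT} gives $b$, multipliers $\alpha$ and a solution $(\hat x,\hat t)$, with $\|b\|_\infty<\eps/2$ and $|\hat t-m|<\eps/2$. Thus $g(\hat x)<m+\eps$, and $g_i(\hat x)=\hat t+b_i>m-\eps$ whenever $\alpha_i>0$. In \eqref{dini}, the directions $(0,\pm1)$ give $\sum_i\alpha_i=1$, and the directions $(u,0)$ give the last inequality of $A2)$.

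If the family is invex and $A2)$ holds, then $g(x)\ge\sum_i\alpha_ig_i(\hat x)>0$ for all $x\in C$, so $A1)$ fails.
\end{proof}

\section{Examples}\label{S4}

The first example shows that Theorem \ref{RNP} for $\ell^\infty$ cannot be obtained by applying Preiss's theorem on the weak$^*$ dense Asplund subspace $c_0$.

\begin{example}
For $j\ge1$ and $x\in\ell^\infty$, put $r_j:=2^{-j}$ and
\[
d_j(x):=\sup_n\operatorname{dist}\big(x_n,(4\Z+2)r_j\big),\qquad f(x):=\inf_{j\ge1}\min\{0,d_j(x)-r_j\}.
\]
Then $f$ is $1$-Lipschitz and weak$^*$ lsc, and it vanishes on $c_0$. However, it is Fr\'echet differentiable at no point of $c_0$.
\end{example}

\begin{proof}
The function $\min\{0,d_j-r_j\}$ is $1$-Lipschitz and weak$^*$ lsc, with values in $[-r_j,0]$. So $f$ is a uniform limit of finite minima of such functions, and it is $1$-Lipschitz and weak$^*$ lsc. Let $x\in c_0$. Then $d_j(x)=2r_j$ for all $j$, so $f(x)=0=\max f$. A derivative at $x$ would therefore be $0$. But for each $j$ there is $z$ with $\|z-x\|_\infty\le2r_j$ and $d_j(z)=0$, and this point satisfies $f(z)\le-r_j$.
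\end{proof}

The second example shows that the property $(K)$ cannot be dropped from Theorem \ref{KKT}, even for convex problems which have solutions.

\begin{example}
Let $C$ be the closed ball of radius $3$ centred at $0$ in $\ell^\infty$. Let $f_0(x):=\limsup_n|x_n|$, and consider the inequality constraints given by $f_n(x):=1-x_n$, $n\ge1$. The set $C$ is weak$^*$ compact and the constraints are weak$^*$ continuous, but $f_0$ is not weak$^*$ lsc. For every $b$ with $\|b\|_\infty<1/2$, the problem $(\mathcal P_b)$ has solutions, and none of them satisfies \eqref{dini} with $\lambda\in\ell^1$.
\end{example}

\begin{proof}
The sequence $(1-b_n)$ is a solution. Any solution $\hat x$ satisfies $1/2\le\hat x_n\le3$ for all $n$. Let $u^N$ have coordinates $0$ for $n\le N$ and $-1$ for $n>N$. This is a direction of $C$ at $\hat x$, and \eqref{dini} reads $-1+\sum_{n>N}\lambda_n\ge0$. This is false for large $N$.
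\end{proof}

The last example shows that the perturbation of the right-hand side is necessary. Without the assumption $(H)$ of \cite{BL2}, even the rule \eqref{BLrule}, which allows $\alpha_0=0$ and $\alpha_\infty>0$, may fail at a given right-hand side.

\begin{example}
Let $C:=[-1,1]$ and $\chi(s):=\max\{0,\min\{s-1,5-s\}\}$. Consider the objective and the inequality constraints given by
\[
f_0(x):=-x,\qquad f_n(x):=-x+5\cdot2^{-n}\chi(2^nx)\quad(n\ge1).
\]
These functions are $6$-Lipschitz, they have the property $(K)$, and $f_n$ converges uniformly to $f_\infty(x):=-x$. The only solution of $(\mathcal P_0)$ is $\hat x=0$, and \eqref{BLrule} fails there for all non-negative multipliers of sum $1$.
\end{example}

\begin{proof}
If $x<0$, then $f_1(x)=-x>0$. If $0<x\le1$, choose $n\ge1$ with $2^nx\in[2,4]$. Then $\chi(2^nx)\ge1$, so $f_n(x)\ge2^{-n}>0$. Hence $0$ is the only feasible point. All the functions $f_n$, including $f_0$ and $f_\infty$, have derivative $-1$ at $0$. For $u=1$, the left-hand side of \eqref{BLrule} is therefore equal to $-1$.
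\end{proof}

\end{document}
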